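# Sharp Suboptimality Bounds for Class-Blind Control of a Multiclass Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

Cogill and Lall showed that, in a discrete-time single-server queue with geometric service times, every non-idling policy has average queue length within a factor $\kappa$ of optimal, where $\kappa$ is the ratio of the largest to the smallest service rate. We determine how far this factor can be lowered by a well-chosen preemptive policy which cannot observe job classes.

As a bound involving only service rates, it cannot be lowered: for any two rates in $(0,1)$, there are arrival rates under which every class-blind policy loses a factor arbitrarily close to $\kappa$. It can be lowered once the load $\rho$ is taken into account. Let $L=\log\frac1{1-\rho}$. As $\min\{\kappa,L\}\to\infty$, the worst-case factor is asymptotic to an explicit function of $\kappa$ and $L$, which passes from $\kappa$ to $L/4$. With a fixed number $N\ge2$ of classes and unrestricted rates, it is asymptotic, as $\rho\to1$, to $L$ divided by the $(N-1)$-fold iterated logarithm of $L$.

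The upper bounds are attained by the least attained service policy, which uses no statistics. The lower bounds hold even for policies which know all statistics and see noisy class labels, provided the likelihood ratios of the labels are bounded by a fixed constant.

## 1 Introduction

The average queue length of a multiclass queue is minimized by giving priority to the class with the largest service rate. A controller can only do this if it can tell the classes apart. Motivated in part by this difficulty, Cogill and Lall [8] proved that any non-idling policy $\mu$ satisfies

$$\frac{J(\mu)}{J_{\rm opt}}\le\frac{\sigma_{\max}}{\sigma_{\min}},$$

where $\sigma_{\max}$ and $\sigma_{\min}$ are the extreme service rates. They note that the bound is tight, by comparing two strict priority rules. The bad policy in that comparison observes the classes and uses them in the worst possible way. A controller without class information might hope to do much better, since a job which survives a long period of service is likely to be slow.

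In this paper we find the best guarantee available to such a controller. If only the service rates are given, it is exactly the bound of [8] (Theorem 8). Suppose instead that we are given the load $\rho$ and a bound $\kappa$ on $\sigma_{\max}/\sigma_{\min}$, and put $L=\log\frac1{1-\rho}$. When $\kappa$ and $L$ are both large, the best guarantee is asymptotic to

$$\frac{L}{\Phi(L/\kappa)},\qquad\text{where}\qquad\Phi(s)=\Big(\sqrt{s(1-e^{-s})}+2e^{-s/2}\Big)^2 .$$

This is asymptotic to $\kappa$ when $\kappa\ll L$, and to $L/4$ when $\kappa\gg L$. In particular, the loss at a given load is bounded however widely the service rates differ.

The number of classes also matters. With unrestricted rates and $\rho\to1$, the best guarantee is asymptotic to $L/\log L$ for two classes, to $L/\log\log L$ for three, and so on. None of these values improves if each job carries a class label which is wrong with some fixed probability, in the sense defined in Section 1.2.

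### 1.1 Prior Work

Optimality of the $c\mu$ rule in discrete time is classical [6], and the achievable average queue lengths are described in [2]. When classes are hidden, the service time of a job is a mixture of geometric distributions and has a decreasing hazard rate. For such distributions, least attained service (LAS) is known to be the best blind policy; see [13] and [1]. The technique of writing queue length as a weighted sum of truncated workloads appears in [9] and, more generally, in [14]. Section 2.1 adapts these known facts to the model of [8].

The closest earlier result is that of Bansal, Kamphorst and Zwart [5]. For GI/GI/1 queues satisfying uniform moment conditions, they show that a randomized blind policy is within a factor $O(L)$ of the shortest remaining processing time policy, which knows exact job sizes. An upper bound of order $L$ is therefore to be expected here. Their matching lower bound is the M/M/1 queue, analyzed in [4]. That queue has one class, so it gives no separation between blind policies and the $c\mu$ rule. Our lower bounds hold against this less informed benchmark. To our knowledge, these lower bounds, the sharp constants, and the dependence on $\kappa$ and $N$ are new.

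Heavy-traffic asymptotics of LAS for a fixed service distribution are given in [10], whereas our bounds are uniform over all mixtures. Priority assignment with misclassified jobs is studied in [15], [3] and [11], where the aim is to design good policies from the labels. Our examples use the fact that a rare low-priority class leaves extra capacity for all other jobs. The same effect drives the two-priority rules of [7] and [12].

### 1.2 Preliminaries

We use the queueing model of [8], started empty. In each time slot at most one job arrives, independently of other slots, and it has class $i\in\{1,\dots,N\}$ with probability $\lambda_i>0$. It can be served from the next slot on. One job can be served per slot, and preemption is allowed. A class $i$ job needs $S$ slots of service, where $\Pr\{S>a\}=(1-\sigma_i)^a$ and $0<\sigma_i\le1$. The *age* of a job is the number of slots of service it has received. We write

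$$\lambda=\sum_i\lambda_i,\qquad\rho_i=\frac{\lambda_i}{\sigma_i},\qquad\rho=\sum_i\rho_i<1,\qquad\delta=1-\rho,\qquad L=\log\frac1\delta .$$

Logarithms are natural. We assume $\sigma_{\min}<1$, since otherwise every non-idling policy is optimal.

Let $X_t^i$ be the number of class $i$ jobs present at time $t$, and let $|X_t|=\sum_iX_t^i$. The cost of a policy $\mu$ is

$$J(\mu)=\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}E|X_k| .$$

Our lower bounds also hold for the limit inferior. A policy may randomize, idle, and depend on all $\lambda_i$ and $\sigma_i$. It observes arrivals, its own actions, and service completions. We distinguish policies by what else they see when a job arrives.

- A *class-aware* policy sees the class. The infimum of $J$ over these policies is $J_{\rm opt}$.
- A *class-blind* policy sees nothing more. An example is LAS, which always serves a job of least age.
- A *$\Gamma$-labeled* policy sees a label $\zeta$ from a countable set. The label is drawn from a distribution $p_i$ depending on the class, independently of everything else, and $p_i(\zeta)\le\Gamma p_j(\zeta)$ for all $i,j,\zeta$. The infimum of $J$ over all such label distributions and policies is $J_\Gamma$.

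Thus $\Gamma=1$ is the class-blind case, and $J_{\rm opt}\le J_\Gamma\le J_1$. A classifier which reports "fast" or "slow", and errs on each class with probability in $[\epsilon,1-\epsilon]$, is covered by $\Gamma=1/\epsilon$.

Given the randomness of the policy, an observed history is an intersection of events which each concern a single job. So, conditional on the history, a job of age $b$ is distributed as a generic job conditioned on what was seen at its arrival and on $S>b$.

## 2 Bounds on Class-Blind Suboptimality

For $\kappa\in[1,\infty]$, let $R_\Gamma(\rho,\kappa)$ be the supremum of $J_\Gamma/J_{\rm opt}$ over systems with load $\rho$, any finite number of classes, and $\sigma_{\max}/\sigma_{\min}\le\kappa$. Let $R_\Gamma^N(\rho)$ be the supremum over systems with load $\rho$ and at most $N$ classes. Define $\ell_0=L$ and $\ell_k=\log\ell_{k-1}$. The following is our main result.

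**Theorem 1.** *Fix $\Gamma\ge1$.*

*(a) As $\min\{\kappa,L\}\to\infty$,*

$$R_\Gamma(\rho,\kappa)=(1+o(1))\,\frac{L}{\Phi(L/\kappa)} .$$

*In particular, $R_\Gamma(\rho,\infty)=(\frac14+o(1))L$.*

*(b) Let $N\ge2$, possibly depending on $\rho$, and suppose $\rho\to1$ and $\ell_{N-1}\to\infty$. Then*

$$R^N_\Gamma(\rho)=(1+o(1))\,\frac{L}{\ell_{N-1}} .$$

*In both parts, the upper bound holds with $J(\mathrm{LAS})$ in place of $J_\Gamma$.*

The upper bounds are proved in this section and the lower bounds in Section 3. We first record the properties of $\Phi$ that both will need.

**Lemma 2.** *The function $\Phi$ is increasing, with $\Phi(0)=4$. The function $\varphi(s)=s/\Phi(s)$ is increasing and concave, and tends to $1$ as $s\to\infty$.*

**Proof.** Let $u=u(s)=\sqrt{(e^s-1)/s}$, which is increasing and exceeds $1$ for $s>0$. Then $\Phi(s)=e^{-s}(su+2)^2$. Differentiating $(su)^2=s(e^s-1)$ gives $2(su)'=u+1/u+su$. Hence

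$$\chi(s):=\frac{s\Phi'(s)}{\Phi(s)}=\Big(1-\frac1u\Big)^2\frac{su}{su+2}$$

is increasing and lies in $(0,1)$. So $\Phi$ is increasing, and $\varphi'=(1-\chi)/\Phi$ is positive and decreasing. The value at $0$ and the limit follow from the definition. ■

### 2.1 Queue Lengths With and Without Class Information

We use Theorem 1 of [8] in the following form. Consider a Markov chain with cost $c$, and write $\Delta h(x)=E[h(X_{t+1})\mid X_t=x]-h(x)$. If $\Delta(h^2)$ is bounded above and $c+\Delta h$ is constant, then the average expected cost converges to that constant.

**Lemma 3.** *Let $\xi_t$ be i.i.d. nonnegative integer random variables with mean $r<1$ and all moments finite. Let $Y_0=0$ and $Y_{t+1}=(Y_t-1)^++\xi_t$. Then*

$$\lim_{t\to\infty}\frac1t\sum_{k=0}^{t-1}EY_k=r+\frac{E[\xi(\xi-1)]}{2(1-r)} .$$

**Proof.** Take $h(y)=(y^2+(1-2r)y)/(2(1-r))$. Direct calculation shows that $y+\Delta h(y)$ equals the right-hand side, both for $y=0$ and for $y\ge1$. For $y\ge1$, $\Delta(h^2)$ is a cubic polynomial with negative leading coefficient, so it is bounded above. ■

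We apply this lemma by *marking* an initial part of each job's service, of a length determined by its class and size. Let $\xi_t$ be the marked service arriving in slot $t$, and let $Z_t$ be the marked service outstanding. Under any policy, $Z_{t+1}\ge(Z_t-1)^++\xi_t$, and hence $Z_t\ge Y_t$. Equality holds if the policy performs marked service whenever some is outstanding.

For class-aware policies, define

$$\alpha_i=\frac{\lambda_i(1-\sigma_i)}{\sigma_i^2},\qquad A(\sigma)=\sum_{i:\sigma_i>\sigma}\alpha_i,\qquad G(\sigma)=\delta+\sum_{i:\sigma_i\le\sigma}\rho_i,\qquad Q=\int_0^1\frac{A(\sigma)}{G(\sigma)}\,d\sigma .$$

For class-blind policies, define for integers $a\ge0$

$$f_a=\sum_i\lambda_i(1-\sigma_i)^a,\qquad g_a=\delta+\sum_i\rho_i(1-\sigma_i)^a,\qquad V_a=\sum_{b<a}bf_b,$$

$$U_a=\frac{V_a}{g_a},\qquad\theta_a=1-\frac{f_{a+1}}{f_a},\qquad P=\sum_{a\ge1}\theta_a(U_{a+1}-U_a).$$

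The hazard rate $\theta_a$ is a weighted average of the $\sigma_i$. It is nonincreasing in $a$ by the Cauchy–Schwarz inequality, and its limit is $\theta_\infty=\sigma_{\min}$. The sequence $U_a$ is nondecreasing and bounded, with $U_0=U_1=0$.

We have $g_0=1$ and $g_a-g_{a+1}=f_a$. Since $f_a$ is decreasing and $1-\theta\le e^{-\theta}$,

$$f_a\le\frac1{a+1},\qquad\log\frac{f_b}{f_a}\ge\sum_{c=b}^{a-1}\theta_c\ge(a-b)\theta_a\quad\text{for }b\le a.\tag{1}$$

Also, $b\sigma^2(1-\sigma)^{b-1}$ is the probability that the second success in Bernoulli$(\sigma)$ trials occurs at trial $b+1$. Therefore

$$V_a=\sum_i\alpha_i\Pr\{\mathrm{Bin}(a,\sigma_i)\ge2\},\qquad\Pr\{\mathrm{Bin}(a,\sigma_i)\ge2\}\le\min\Big\{1,\frac{a^2\sigma_i^2}2\Big\}.\tag{2}$$

**Lemma 4.** *(i) $J_{\rm opt}=\lambda+Q$.*

*(ii) $J_1=J(\mathrm{LAS})=\lambda+P$.*

*(iii) Suppose $\sigma_1=\sigma_{\max}<1$. For every $a\ge1$,*

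$$J_\Gamma\ge\frac{\sigma_1U_a}{1+\Gamma\omega_a},\qquad\text{where}\quad\omega_a=\frac{\sum_{i\ne1}\lambda_i(1-\sigma_i)^a}{\lambda_1(1-\sigma_1)^a}.$$

**Proof.** (i) For $\sigma\in(0,1)$, mark all service of the classes with $\sigma_i>\sigma$. Then $EZ_t=\sum_{\sigma_i>\sigma}EX_t^i/\sigma_i$, and the integral of this over $\sigma$ is $E|X_t|$. The limit in Lemma 3 is $1-G(\sigma)+A(\sigma)/G(\sigma)$, and its integral is $\lambda+Q$. Only finitely many markings occur, and the $c\mu$ rule gives $Z_t=Y_t$ for all of them.

(ii) For $1\le a\le\infty$, mark the first $\min\{S,a\}$ slots of each job, and denote the resulting processes by $Z_t^a$ and $Y_t^a$. The limit in Lemma 3 is $W_a=1-g_a+U_a$.

Under a blind policy, a job of age $b$ has conditional expected marked service $\sum_{b\le c<a}f_c/f_b$. Since $\sum_{c\ge b}\theta_cf_c=f_b$, it follows that

$$E|X_t|=\sum_{a\ge1}(\theta_{a-1}-\theta_a)EZ_t^a+\theta_\infty EZ_t^\infty .$$

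The weights are nonnegative, and LAS gives $Z_t^a=Y_t^a$ for all $a$. Because $Y_t^a\le Y_t^\infty$, dominated convergence applies to the time averages. With $W_0=0$, we obtain

$$J_1=J(\mathrm{LAS})=\sum_{a\ge1}(\theta_{a-1}-\theta_a)W_a+\theta_\infty W_\infty=\sum_{a\ge0}\theta_a(W_{a+1}-W_a)=\lambda+P.$$

(iii) Whatever its label, a job of age $b<a$ has conditional odds at most $\Gamma\omega_b\le\Gamma\omega_a$ of not being in class 1. At each such age it therefore completes, when served, with probability at least $\theta=\sigma_1/(1+\Gamma\omega_a)$. Its expected marked service is at most $1/\theta$. Hence $E|X_t|\ge\theta EZ_t^a\ge\theta EY_t^a$, and the time average of the last expression converges to $\theta W_a\ge\theta U_a$. ■

This proof also gives $J_1\le\sigma_{\max}W_\infty$ and $J_{\rm opt}\ge\sigma_{\min}W_\infty$. These recover the bound of [8] for LAS:

$$J(\mathrm{LAS})/J_{\rm opt}\le\sigma_{\max}/\sigma_{\min}.\tag{3}$$

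### 2.2 Upper Bounds for Least Attained Service

By Lemma 4, $J(\mathrm{LAS})/J_{\rm opt}\le\max\{1,P/Q\}$, so it suffices to bound $P/Q$. The next lemma shows that a hazard rate of order $1/a$ costs only a constant factor.

**Lemma 5.** $\sum_{a\ge1}U_{a+1}/a^2\le40Q$.

**Proof.** For $a\ge2$ we have $g_a\ge(1-1/a)^aG(1/a)\ge G(1/a)/4$. By (2),

$$\sum_{a\ge2}\frac{U_a}{a^2}\le4\sum_i\alpha_i\sum_{a\ge2}\frac{\min\{a^{-2},\sigma_i^2\}}{G(1/a)} .$$

Fix $i$ and let $D_i=\int_0^{\sigma_i}d\sigma/G(\sigma)$. Since $G$ is nondecreasing, the terms with $a\le1/\sigma_i$ sum to at most $\sigma_i/G(\sigma_i)\le D_i$. Each other term is at most $\frac32\int_{1/(a+1)}^{1/a}d\sigma/G(\sigma)$, so those terms sum to at most $\frac32D_i$.

As $Q=\sum_i\alpha_iD_i$, the left side is at most $10Q$. Finally, $a^{-2}\le4(a+1)^{-2}$ for $a\ge1$. ■

Fix $M\ge16$. We call an age $a\ge1$ *critical* if

$$a\theta_a>M\qquad\text{and}\qquad a^2\theta_af_a>g_a .$$

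**Lemma 6.** *We have*

$$P\le(40M+400)\,Q+\sum_{a\ \rm critical}\theta_aV_{a+1}\Big(\frac1{g_{a+1}}-\frac1{g_a}\Big).\tag{4}$$

*Every critical age satisfies*

$$a\theta_a<4L,\qquad af_a>\frac\delta{4L},\qquad V_{a+1}\ge\frac{e^{M/2}}{12M}\,ag_a .\tag{5}$$

**Proof.** Write $z=a\theta_a$. By (1), $f_b\ge e^{z/2}f_a$ for $b\le a/2$. For $a\ge2$, the integers $b\le a/2$ sum to at least $a^2/12$. Hence

$$V_{a+1}\ge a^2f_ae^{z/2}/12 .\tag{6}$$

This also holds for $a=1$, since $V_2=f_1$ and $z\le1$. Now split the $a$-th term of $P$ as

$$\theta_a(U_{a+1}-U_a)=\frac{zf_a}{g_a}+\theta_aV_{a+1}\Big(\frac1{g_{a+1}}-\frac1{g_a}\Big).$$

By (6), the first part is at most $12ze^{-z/2}U_{a+1}/a^2\le9U_{a+1}/a^2$. The second part equals $\theta_af_aU_{a+1}/g_a$, which is at most $U_{a+1}/a^2$ when $a^2\theta_af_a\le g_a$. The ages with $z\le M$ contribute at most

$$M\sum_{a\ge1}\frac{U_{a+1}-U_a}a=M\sum_{a\ge1}\frac{U_{a+1}}{a(a+1)} .$$

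Applying Lemma 5 to these three bounds proves (4).

Now let $a$ be critical. Using (1) with $b=\lfloor a/2\rfloor$ gives $af_a\le2e^{-z/2}$. Since $z>16$,

$$\delta\le g_a<z\,af_a\le2ze^{-z/2}\le e^{-z/4}.$$

Thus $z<4L$, and $af_a>\delta/z>\delta/(4L)$. The last claim follows from (6), because $af_a>g_a/z$ and $e^{z/2}/z$ is increasing for $z\ge2$. ■

With $M=\max\{16,4L\}$ there are no critical ages. So Lemma 6 already gives $J(\mathrm{LAS})\le(160L+1040)J_{\rm opt}$ for every system. To obtain sharp constants we take $M$ much smaller.

All critical ages lie between $M/\sigma_{\max}$ and $4L/\sigma_{\min}$. If there are none, the sums below are empty. Otherwise list them as $a_1<\dots<a_m$, and put

$$d_j=\theta_{a_j}-\theta_{a_{j+1}}\quad(j<m),\qquad d_m=\theta_{a_m}.$$

These numbers are nonnegative and sum to at most $\sigma_{\max}$. The next lemma limits how long the hazard rate can stay high.

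**Lemma 7.** *For $1\le p\le q\le m$,*

$$\sum_{j=p}^qd_j(a_j+1)\le L+\log\frac{4L^2a_q}{a_p}+5 .$$

**Proof.** Exchanging the order of summation, the left side equals

$$\sum_{b=0}^{a_q}\ \sum_{p\le j\le q,\ a_j\ge b}d_j\ \le\ \sum_{b=0}^{a_q}\min\{\theta_b,\theta_{a_p}\}.$$

Let $b_0=\lfloor a_p/L\rfloor$. Since a critical age exists, $L>4$, so $b_0\le a_p$. By (5), the terms with $b<b_0$ sum to at most $4$. The term $b=a_q$ is at most $1$. By (1) and (5), the remaining terms sum to at most

$$\log\frac{f_{b_0}}{f_{a_q}}\le\log\Big(\frac L{a_p}\cdot\frac{4La_q}\delta\Big).\qquad■$$

**Proof of the upper bounds in Theorem 1.** We will choose parameters $K\le L$ and $M$, depending only on $L$ and $\kappa$, such that $K\to\infty$ and $K/M\to0$. All $o(1)$ terms are uniform over the systems considered.

*Step 1: a bound for each critical age.* Put $\beta=1/(1-K/M)=1+o(1)$, and define

$$y_j=\beta(a_j+1),\qquad F_j=A(K/y_j),\qquad T_j=\frac{F_j}{g_{a_j+1}},\qquad H_j(s)=G\Big(\frac{\min\{s,K\}}{y_j}\Big).$$

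Call a class *slow at $j$* if $\sigma_i\le K/y_j$. Since $a_j>M$, such a class has $\sigma_i\le K/M$, and so $1-\sigma_i\ge e^{-\sigma_i/(1-\sigma_i)}\ge e^{-\beta\sigma_i}$. Therefore

$$g_{a_j+1}\ge\delta+\sum_{\text{slow at }j}\rho_ie^{-\sigma_iy_j}=\int_0^\infty e^{-s}H_j(s)\,ds=:B_j .\tag{7}$$

In particular, $G(K/y_j)\le e^Kg_{a_j}$. By (2) and $\alpha_i\sigma_i^2\le\rho_i\sigma_i$, the slow classes contribute at most

$$\frac{(a_j+1)^2}2\cdot\frac K{y_j}\,G(K/y_j)\le Ke^Ka_jg_{a_j}$$

to $V_{a_j+1}$. By (5), this is at most a fraction $12MKe^{K-M/2}=o(1)$ of $V_{a_j+1}$. The other classes contribute at most $F_j$. Hence $V_{a_j+1}\le(1+o(1))F_j$, and at least one class is not slow at $j$.

Put $T_0=0$. Since $F_j$ is nondecreasing in $j$ and $g_a$ is decreasing in $a$, we have $F_j/g_{a_j}\ge T_{j-1}$. So the sum in (4) is at most $(1+o(1))\sum_j\theta_{a_j}(T_j-T_{j-1})$. Summation by parts gives

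$$P\le O(M)\,Q+(1+o(1))\sum_jd_jT_j .\tag{8}$$

For $0\le\epsilon<K$, let $I_j(\epsilon)=\int_\epsilon^Kds/H_j(s)$. Since $A(\sigma)\ge F_j$ for $\sigma\le K/y_j$, (7) gives

$$T_j\le\frac{y_j}{B_jI_j(\epsilon)}\int_{\epsilon/y_j}^{K/y_j}\frac{A(\sigma)}{G(\sigma)}\,d\sigma .\tag{9}$$

*Step 2: summing over critical ages.* Suppose $B_jI_j(1/K)\ge c$ for all $j$, and use (9) with $\epsilon=1/K$. For a given $\sigma$, the indices with $1/K\le\sigma y_j\le K$ form an interval $p\le j\le q$, with $a_q/a_p\le2K^2\le2L^2$. By Lemma 7, the sum of $d_jy_j$ over this interval is at most $(1+o(1))L$. Integrating over $\sigma$ and using (8),

$$\frac PQ\le O(M)+(1+o(1))\frac Lc .\tag{10}$$

*Step 3: part (a) when $\kappa>L^2$.* Take $M=L^{1/2}$ and $K=L^{1/4}$. By the Cauchy–Schwarz inequality,

$$B_jI_j(1/K)\ge\Big(\int_{1/K}^Ke^{-s/2}\,ds\Big)^2=4-o(1).$$

So (10) gives $P/Q\le(\frac14+o(1))L$. This suffices, because $\Phi(L/\kappa)\to4$.

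*Step 4: part (a) when $\kappa\le L^2$.* Take $M=\min\{\kappa,L\}^{1/2}$ and $K=\min\{\kappa,L\}^{1/4}$, and let $t_j=\sigma_{\min}y_j$. We claim that

$$T_j\le(1+o(1))\,Q\,\varphi(t_j)/\sigma_{\min}.\tag{11}$$

Suppose first that $t_j\le K$, so that $H_j=\delta$ on $[0,t_j)$. Split both $B_j$ and $I_j(0)$ at $t_j$. The product of the two lower pieces is $t_j(1-e^{-t_j})$. The product of the two upper pieces is at least $(\int_{t_j}^Ke^{-s/2}ds)^2$. A further application of Cauchy–Schwarz, together with $\Phi\ge4$, gives

$$\sqrt{B_jI_j(0)}\ge\sqrt{\Phi(t_j)}-2e^{-K/2}\ge(1-e^{-K/2})\sqrt{\Phi(t_j)} .$$

Now (11) follows from (9) with $\epsilon=0$. If instead $t_j>K$, then $T_j\le A(0)/\delta\le Q/\sigma_{\min}$, while $\varphi(t_j)\ge\varphi(K)=1-o(1)$. So (11) holds in this case too.

Since $a_m/a_1\le4L\kappa\le4L^3$, Lemma 7 gives $\sum_jd_jy_j\le(1+o(1))L$. The weights $d_j/(\kappa\sigma_{\min})$ sum to at most $1$, and $\varphi(0)=0$. By Jensen's inequality and Lemma 2,

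$$\sum_j\frac{d_j\varphi(t_j)}{\sigma_{\min}}\le\kappa\,\varphi\Big(\frac1\kappa\sum_jd_jy_j\Big)\le(1+o(1))\,\kappa\,\varphi(L/\kappa).$$

Finally, $\kappa\varphi(L/\kappa)=L/\Phi(L/\kappa)$ is at least $\varphi(1)\min\{\kappa,L\}$, so the term $O(M)$ in (8) is negligible. Combining (8) and (11) proves the upper bound in (a).

*Step 5: part (b).* Let $n=N-1$, $M=L/\log^2L$ and $K=L/\log^3L$. Fix $j$ and write $c=B_jI_j(1/K)$. At most $n$ classes are slow at $j$. So there are points

$$1/K=s_0\le s_1\le\dots\le s_{n+1}=K$$

such that $H_j$ is constant on each interval $[s_k,s_{k+1})$. If its value there is $H$, then $B_j\ge He^{-s_k}$ and $I_j(1/K)\ge(s_{k+1}-s_k)/H$. Hence

$$s_{k+1}\le s_k+ce^{s_k}\qquad(0\le k\le n).$$

With $\gamma=\log(2c+2)\le c+1$, this implies $s_{k+1}+\gamma\le e^{s_k+\gamma}$. Iterating over $k=1,\dots,n$, the $n$-fold logarithm of $K$ is at most

$$s_1+\gamma\le1/K+ce^{1/K}+\log(2c+2).$$

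On the other hand, $\log K=(1-o(1))\ell_1$. By induction, the $k$-fold logarithm of $K$ is at least $\ell_k-1$ for $2\le k\le n$. Since $\ell_n\to\infty$, we conclude that $c\ge(1-o(1))\ell_n$. As $M=o(L/\ell_n)$, (10) proves the upper bound in (b). ■

**Summary:** The argument has three parts.

1. Lemma 4 gives both optimal costs in closed form.
2. Lemmas 5–7 reduce their ratio to $L$ divided by a product of the form $\int e^{-s}H(s)\,ds\cdot\int ds/H(s)$, where $H$ describes the spare capacity and the load of the slow classes.
3. This product is essentially at least $4$ for any $H$. It is at least $\Phi(s)$ if $H$ is constant up to $s$, and at least $\ell_n$ if $H$ has only $n$ jumps.

## 3 Example: A Queue with Rare Slow Jobs

We now construct systems which attain these bounds. Almost all of their load comes from one fast class. The slow classes are rare, but their total load is much larger than $\delta$. The $c\mu$ rule sets them aside at once, and the fast jobs then see a much lighter load. A blind policy needs so much service to recognize a slow job that most slow jobs finish before they are recognized. Noisy labels do not help, because a job labeled slow is still almost certainly fast.

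The effect already appears with two classes and fixed service rates.

**Theorem 8.** *Fix $\Gamma\ge1$ and $0<\sigma_2<\sigma_1<1$. Over all arrival rates with $\rho<1$, the two-class system with these service rates satisfies*

$$\sup\frac{J_\Gamma}{J_{\rm opt}}=\frac{\sigma_1}{\sigma_2}.$$

**Proof.** The upper bound is (3). For the lower bound, let $a\to\infty$, write $x_i=(1-\sigma_i)^a$, and choose

$$\delta=x_1x_2^{-1/3},\qquad\rho_2=x_1x_2^{-2/3},\qquad\rho_1=1-\delta-\rho_2 .$$

Since $x_1\le x_2\to0$, we have $\rho_2\to0$ and $\delta/\rho_2\to0$. Moreover,

$$g_a=\delta+\rho_1x_1+\rho_2x_2=(1+o(1))\delta,\qquad\omega_a=O(x_2^{1/3}).$$

Also $\alpha_1\to(1-\sigma_1)/\sigma_1>0$ and $\alpha_2\to0$, and (2) gives $V_a\ge(1-o(1))\alpha_1$. By Lemma 4,

$$J_\Gamma\ge(1-o(1))\frac{\sigma_1\alpha_1}\delta,$$

$$J_{\rm opt}=\lambda+\frac{\sigma_2(\alpha_1+\alpha_2)}\delta+\frac{(\sigma_1-\sigma_2)\alpha_1}{\delta+\rho_2}=(1+o(1))\frac{\sigma_2\alpha_1}\delta .\qquad■$$

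For Theorem 1 the load is prescribed, and the slow classes must be arranged more carefully. From now on, let

$$a=\big\lceil L^2+\tfrac12L\log L\big\rceil,\qquad\Lambda=a/L=(1+o(1))L .$$

A *profile* is a step function $H(s)=1+\sum_{k:s_k\le s}w_k$ with finitely many jumps $w_k>0$, such that

$$\frac1L\le s_k\le\frac L2,\qquad H(\infty)\le e^{L/2},\qquad\sum_kw_ks_ke^{-s_k}\le4 .$$

The *system of $H$* has a fast class with $\sigma_1=1/L$ and $\rho_1=1-\delta H(\infty)$. For each jump it also has a class with service rate $s_k/a$ and load $\delta w_k$. Its total load is exactly $\rho$.

**Lemma 9.** *Fix $\Gamma\ge1$. As $\rho\to1$, uniformly over profiles $H$, the system of $H$ satisfies*

$$\frac{J_\Gamma}{J_{\rm opt}}\ge(1-o(1))\frac L{BI},\qquad\text{where}\quad B=\int_0^\infty e^{-s}H(s)\,ds,\quad I=\int_0^\Lambda\frac{ds}{H(s)} .$$

**Proof.** We have $\rho_1=1-o(1)$ and $(1-\sigma_1)^a=\Theta(\delta L^{-1/2})$. Since $B=1+\sum_kw_ke^{-s_k}\ge1$,

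$$g_a\le\delta B+(1-\sigma_1)^a=(1+o(1))\,\delta B,$$

$$\omega_a\le\frac{(\delta/a)\sum_kw_ks_ke^{-s_k}}{\rho_1\sigma_1(1-\sigma_1)^a}=O(L^{-1/2}).$$

Because $a\sigma_1\to\infty$, (2) gives $V_a\ge(1-o(1))\alpha_1=(1-o(1))L$. Lemma 4(iii) now yields $J_\Gamma\ge(1-o(1))/(\delta B)$.

For the optimal cost, note that

$$A(0)\le\sum_i\frac{\rho_i}{\sigma_i}\le L+\delta H(\infty)\,aL=L+o(1).$$

For $\sigma<\sigma_1$ we have $G(\sigma)=\delta H(a\sigma)$, and for $\sigma\ge\sigma_1$ we have $A(\sigma)=0$. So $Q\le A(0)I/(a\delta)=(1+o(1))I/(L\delta)$. Since $I\ge1/L$, this upper bound tends to infinity and absorbs $\lambda\le1$. Hence $J_{\rm opt}\le(1+o(1))I/(L\delta)$. ■

**Proof of the lower bounds in Theorem 1.** *Part (a).* We choose a profile which nearly gives equality in Step 4. Let $s_0=\max\{\Lambda/\kappa,1/L\}$ and $u=\sqrt{(e^{s_0}-1)/s_0}$, so that $1<u\le e^{s_0/2}$. Define $H(s)=1$ for $s<s_0$, and

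$$H(s)=u\exp\bigg(\frac{\big\lfloor L\min\{s-s_0,\,4\log L\}\big\rfloor}{2L}\bigg)\qquad\text{for }s\ge s_0 .$$

The jumps lie in $[s_0,s_0+4\log L]$, which is contained in $[1/L,L/2]$ when $\min\{\kappa,L\}$ is large. Since $H(s)\le e^{s/2}$, we have $H(\infty)\le e^{L/4}$ and

$$\sum_kw_ks_ke^{-s_k}\le\int_0^\infty se^{-s}H(s)\,ds\le4 .$$

Thus $H$ is a profile. Its system has $\sigma_{\max}/\sigma_{\min}=\Lambda/s_0\le\kappa$. Direct integration gives

$$B\le1-e^{-s_0}+2ue^{-s_0}=e^{-s_0}u\,(s_0u+2),$$

$$I\le s_0+\frac{e^{1/(2L)}}u\Big(2+\frac\Lambda{L^2}\Big)\le(1+o(1))\,\frac{s_0u+2}u .$$

Hence $BI\le(1+o(1))\Phi(s_0)$.

If $s_0=\Lambda/\kappa$, then $\Phi(s_0)\le(\Lambda/L)\Phi(L/\kappa)$, because $\varphi$ is increasing. If $s_0=1/L$, then $\Phi(s_0)=4+o(1)$. In both cases $BI\le(1+o(1))\Phi(L/\kappa)$, and Lemma 9 completes the proof of (a).

*Part (b).* Let $n=N-1$. For $k=1,\dots,n$, place a jump of size $w_k$ at $s_k$, where

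$$s_k=\ell_k+5\log\ell_k,\qquad w_k=\ell_{k-1}\ell_k^2 .$$

Put $s_0=\Lambda$. Once $\ell_n$ is large, we have $s_n<\dots<s_1<s_0$, and $s_k\le2\ell_k$ for $0\le k\le n$. Also $\ell_{k-1}\ge2\ell_k$, so $n\le\log_2L$ and $\sum_{k=1}^n\ell_k^{-2}\le2\ell_n^{-2}=o(1)$.

Since $w_ke^{-s_k}=\ell_k^{-3}$, both $\sum_kw_ke^{-s_k}$ and $\sum_kw_ks_ke^{-s_k}$ tend to zero. Together with $H(\infty)\le1+nL\log^2L$, this shows that $H$ is a profile and that $B=1+o(1)$. On $[s_k,s_{k-1})$ we have $H\ge w_k$, so

$$I\le s_n+\sum_{k=1}^n\frac{s_{k-1}}{w_k}\le s_n+2\sum_{k=1}^n\ell_k^{-2}=(1+o(1))\,\ell_n .$$

The system of $H$ has $N$ classes, and Lemma 9 completes the proof of (b). ■

These are worst-case statements, and the class proportions in the examples change with the load. If the service rates and class proportions are held fixed as $\rho\to1$, then dominated convergence in Lemma 4 shows that $P$ and $Q$ are both asymptotic to $\sigma_{\min}A(0)/\delta$. LAS then appears optimal, so a heavy-traffic limit taken with a fixed job mix does not reveal the loss found here.

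## 4 Conclusion

We have determined how much the suboptimality bound of [8] can be improved when job classes are hidden. For two given service rates in $(0,1)$, no improvement is possible. When the rate ratio $\kappa$ and $L=\log\frac1{1-\rho}$ are both large, the sharp factor is asymptotic to $L/\Phi(L/\kappa)$, which is at most $\min\{\kappa,L/4\}$. For $N\ge2$ classes with unrestricted rates, it is asymptotic to $L/\ell_{N-1}$ as $\rho\to1$. Least attained service achieves these factors. Neither knowledge of the system's statistics nor class labels with a fixed bound on their likelihood ratios improves on them.
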